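# A short derivation of the improved PCRLB information matrix for radar tracking in clutter by conditioning on residual lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a radar's detection probability is a function of the signal-to-noise ratio (SNR) and that its measurement covariance is inversely proportional to the SNR. For Gaussian noise and uniform Poisson clutter, Shi et al. split the conditional measurement information into a reduced Gaussian term and a rank-one gain term. This splitting defines their improved posterior Cramér–Rao lower bound (IPCRLB). Their derivation expands nine matrix products and takes the reduction factor from earlier work. We obtain both terms from one observation: once the lengths of the whitened residuals are fixed, the score is a constant vector plus a sum of independent centred vectors. Its mean gives the gain term and its covariance gives the reduced term. This proves the splitting for every bounded region symmetric about the noise-free measurement. For the box gate it also gives both published scalar factors, after one misprinted denominator is corrected. The result is an identity for the information matrix. The recursion and the approximations that turn it into a tracking bound are left unchanged.

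## I. Introduction

The posterior Cramér–Rao lower bound (PCRLB) measures attainable tracking accuracy by accumulating Fisher information from scan to scan [2]. In clutter, the work lies in finding the information in a single scan. When the detection probability and noise covariance do not depend on the state, clutter multiplies the clutter-free information by a scalar information reduction factor (IRF). This factor goes back to [3], [4]. It was extended to a broad class of noise laws in [5] and used for dynamic targets in [6]. A state-dependent detection probability was treated in [7].

Shi et al. [1] let the covariance $R$ also depend on the state $x$, through the SNR $\Psi(x)$. Their main result is that a gated scan with $m$ measurements has conditional information matrix

$$
J(x,m)=\Lambda_1\,H^TR^{-1}H+\Lambda_2\,\nabla\Psi\,\nabla\Psi^T. \tag{1}
$$

Here $H$ is the measurement Jacobian. The IRF $\Lambda_1$ and the information gain factor (IGF) $\Lambda_2$ are explicit integrals [1, (34), (43)–(49)]. The only derivation of (1) known to us is the one in [1], which evaluates the outer product of the score term by term and quotes the scalar IRF.

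Our proof conditions on the lengths of the residuals instead. Separating length from direction is a standard way to compute Fisher information for elliptical distributions [8], [9], and radial integrals already occur in the classical IRF calculation [3]. We borrow that idea. A cluttered scan is not an elliptical vector, and its points are dependent. However, they interact only through their lengths, so the conditioning removes the dependence. Short proofs that clutter cannot increase information appear in [10], but they do not yield (1).

The contributions are as follows.

- We prove the splitting by one chain rule and one conditional second moment. We assume that $R=R_0/\Psi$, that the detection probability depends only on $\Psi$, and that the region is bounded and symmetric about the noise-free measurement. The matrix $R_0$ need not be diagonal.
- For the box gate, the same step shows that the IRF is scalar and expresses both factors as averages of squares. No earlier result on the IRF is used.
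- We recover the integrals printed in [1], with a correction to [1, (49)] that we show is necessary for $m\ge2$.

Section II gives the model, and Section III contains the whole derivation. Section IV discusses its relation to [1], and Section V concludes. The appendices serve only to compare our formulas with the printed ones.

## II. Geometry-dependent measurement model

### A. Target measurement and clutter

Consider one scan. The target is detected with probability $P_d$. If detected, it produces a measurement in $\mathbb R^n$ with Gaussian density $\mathcal N(z;h(x),R(x))$. The function $h$ is differentiable with Jacobian $H$, and the SNR $\Psi(x)$ is positive and differentiable.

**Assumption 1:** $R(x)=R_0/\Psi(x)$ for a constant positive definite matrix $R_0$, and $P_d\in(0,1)$ is a differentiable function of $\Psi$.

This includes the bistatic model [1, (6), (7), (15)], in which $P_d=P_{FA}^{1/(1+\Psi)}$ and $P_{FA}$ is the false alarm rate.

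Clutter is Poisson with density $\lambda>0$ on a bounded region $\Xi$ of volume $V>0$. Put $\ell=(1-P_d)\lambda V+mP_d$. The probability of receiving $m$ measurements, and the conditional probability that one of them comes from the target, are

$$
P(x,m)=e^{-\lambda V}\frac{(\lambda V)^{m-1}}{m!}\,\ell,\qquad d=\frac{mP_d}{\ell}. \tag{2}
$$

For $m\ge1$, the likelihood of $Z=(z_1,\dots,z_m)$ is $p=V^{-m}L$, where

$$
L=1-d+\frac dm\sum_{i=1}^m\kappa_i,\qquad \kappa_i=V\,\mathcal N(z_i;h,R). \tag{3}
$$

Equations (2) and (3) are the standard model, as used in [1, (17)–(19)].

### B. Conditional information matrix and IPCRLB

Let $\mathrm E$ denote expectation when $z_1,\dots,z_m$ are independent and **uniform** on $\Xi$. Write

$$
\langle\varphi\rangle=\int_{\Xi^m}\varphi\,p\,dZ=\mathrm E[L\varphi].
$$

With $\nabla$ the gradient in $x$, the conditional information matrix is

$$
J(x,m)=\big\langle(\nabla\ln p)(\nabla\ln p)^T\big\rangle. \tag{4}
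$$

As in [1], the quantities $\Xi$, $V$ and $\lambda$ are held fixed under differentiation, and the Gaussian density is not renormalized on $\Xi$. All integrands below are bounded on $\Xi^m$, since $\Xi$ is bounded and $L\ge1-d>0$.

For linear dynamics with transition matrix $F_k$ and process noise covariance $Q_k$, the IPCRLB is defined as $J_k^{-1}$, where

$$
J_k=\big(Q_k+F_kJ_{k-1}^{-1}F_k^T\big)^{-1}+\mathrm E_{x_k}\sum_{m\ge1}P(x_k,m)\,J(x_k,m). \tag{5}
$$

Here $\mathrm E_{x_k}$ averages over the state. This is the recursion of [2] in the form adopted in [1, (21), (22)]. Deriving the IPCRLB therefore means evaluating (4).

## III. The IPCRLB by conditioning on residual lengths

### A. Derivation of the information matrix

Using the symmetric square root of $R$, define the whitened residuals, their squared lengths and the whitened Jacobian by

$$
u_i=R^{-1/2}(z_i-h),\qquad \rho_i=\|u_i\|^2,\qquad G=R^{-1/2}H.
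$$

Let $q_i=(z_i-h)^TR_0^{-1}(z_i-h)=\rho_i/\Psi$. By Assumption 1, $d$ is a function of $\Psi$ and

$$
\kappa_i=\text{const}\cdot\Psi^{n/2}e^{-\Psi q_i/2}. \tag{6}
$$

Hence $\ln p$ has the form $f(\Psi,q_1,\dots,q_m)$. Since $\nabla q_i=-(2/\Psi)G^Tu_i$, the chain rule gives

$$
\nabla\ln p=s\,\nabla\Psi+G^T\sum_{i=1}^m w_iu_i,\qquad
s=\frac{\partial f}{\partial\Psi},\quad w_i=-\frac2\Psi\frac{\partial f}{\partial q_i}. \tag{7}
$$

The scalars $s$, $w_i$ and $L$ depend on the data only through $\rho=(\rho_1,\dots,\rho_m)$.

**Assumption 2:** at the state where (4) is evaluated, $\Xi$ is symmetric about $h(x)$. This is the symmetry used in [1, (31), (32)].

Now condition on $\rho$ under the uniform law. The $u_i$ remain independent, because each is conditioned only on its own length. Each has conditional mean zero, because $u_i\mapsto-u_i$ preserves both its law and its length.

The score (7) therefore has conditional mean $s\nabla\Psi$, and the covariances of its summands add. Its conditional second moment is

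$$
\mathrm E\big[(\nabla\ln p)(\nabla\ln p)^T\mid\rho\big]
=G^T\Big(\sum_i w_i^2\,\mathrm E[u_iu_i^T\mid\rho]\Big)G+s^2\,\nabla\Psi\nabla\Psi^T. \tag{8}
$$

Multiply by $L$, which is a function of $\rho$, and take expectations. Under Assumptions 1 and 2 we obtain

$$
J(x,m)=G^TMG+\langle s^2\rangle\,\nabla\Psi\nabla\Psi^T,\qquad
M=\Big\langle\sum_i w_i^2u_iu_i^T\Big\rangle. \tag{9}
$$

**Assumption 3:** at that state, $\Xi$ is the box gate $h+R^{1/2}[-g,g]^n$ for some $g>0$. This implies Assumption 2. For diagonal $R$ it is the gate [1, (40)–(42)].

The conditional law of $u_i$ is now invariant under sign changes and permutations of its coordinates. Sign changes make $\mathrm E[u_iu_i^T\mid\rho]$ diagonal, and permutations make its diagonal entries equal. Its trace is $\rho_i$, so it equals $(\rho_i/n)I_n$. Thus, under Assumptions 1 and 3, for every $m\ge1$,

$$
\boxed{\begin{gathered}
J(x,m)=\Lambda_1H^TR^{-1}H+\Lambda_2\,\nabla\Psi\nabla\Psi^T,\\[2pt]
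\Lambda_1=\frac1n\Big\langle\sum_i w_i^2\rho_i\Big\rangle,\qquad \Lambda_2=\langle s^2\rangle.
\end{gathered}} \tag{10}
$$

### B. The reduction and gain factors

It remains to read off $w_i$ and $s$. Put $\gamma_i=\kappa_i(n-\rho_i)$. By (6),

$$
\frac{\partial\kappa_i}{\partial q_i}=-\frac{\Psi\kappa_i}{2},\qquad
\frac{\partial\kappa_i}{\partial\Psi}=\frac{\gamma_i}{2\Psi}.
$$

Let a bar denote the average over $i$, and a prime the derivative in $\Psi$. Then (2) gives $d'=m\lambda VP_d'/\ell^2$, and (3) gives

$$
w_i=\frac{d\,\kappa_i}{mL},\qquad s=\frac{a+b}{L},\qquad
a=d'(\bar\kappa-1),\qquad b=\frac{d\,\bar\gamma}{2\Psi}. \tag{11}
$$

Substitute these into (10). The $m$ summands of $\Lambda_1$ have equal expectations, so

$$
\boxed{\;\Lambda_1=\frac{d^2}{mn}\,\mathrm E\Big[\frac{\kappa_1^2\rho_1}{L}\Big],\qquad
\Lambda_2=\mathrm E\Big[\frac{(a+b)^2}{L}\Big].\;} \tag{12}
$$

This completes the proof of (1), with both factors explicit. ∎

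**Remark 1:** $w_i$ is the posterior probability that $z_i$ came from the target, as in probabilistic data association [11]. The term $a$ comes from differentiating $P_d$, and $b$ from differentiating $R$. Treating $R$ as constant removes $b$ and leaves the detection-only factor $\mathrm E[a^2/L]$ of [1, (51)]. Treating $P_d$ as constant too gives $\Lambda_2=0$, which is the conventional PCRLB.

**Remark 2:** Section III-A used only that $p$ is a positive, continuously differentiable function of $(\Psi,q_1,\dots,q_m)$. So (9) and (10), with $s$ and $w_i$ defined by (7), hold for any such likelihood. Student-$t$ noise with scale matrix $R_0/\Psi$ is one example. The box may also be replaced by the ellipsoidal gate $\|u_i\|\le g$, which has the symmetries we used.

## IV. Discussion

### A. Comparison with the original derivation

The derivation in [1] splits the score into three parts and forms nine products. It removes four by parity, collects the SNR-dependent products into three kernels, and reduces those kernels in an appendix. The remaining product is a double sum over measurements. Its reduction to a scalar multiple of $H^TR^{-1}H$ is cited from earlier papers.

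Here (8) does the work of all these steps. The cross terms between position and SNR vanish for the same reason as those between different measurements, and neither kind has to be written down. The explicit likelihood is needed only in (11).

The result is also shorter. In (12), the three kernels of the IGF form a single square. Both integrands depend on $m$ independent scalars $\rho_i$, whereas the printed integrals use $mn$ coordinates.

### B. The printed integrals

Appendix A shows that (9) is [1, (34)–(39)] and that (12) gives the integrals [1, (43)–(48)]. The denominator $\beta$ in those integrals must be the likelihood itself:

$$
\beta=\frac{1-d}{V^m}+\frac{d}{V^{m-1}\sqrt{(2\pi)^n|R|}}\cdot\frac1m\sum_{i=1}^m e^{-\rho_i/2}. \tag{13}
$$

This is the denominator in [1, (B-2)–(B-4)]. In [1, (49)], however, the average is printed as $e^{-\rho_1/2}$. The two expressions agree for $m=1$. For every $m\ge2$, Appendix B shows that the printed one can give a wrong IRF.

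### C. Information in the number of measurements

The mean square error inequality of [2] concerns the information of the full, normalized likelihood. Recursion (5), like [1], uses a gate and conditions on $m$, although the law of $m$ depends on $x$. We have evaluated the terms of (5) exactly. We do not claim that these conventions preserve the inequality exactly.

The count is easy to include. Since $P(x,m)$ depends on $x$ only through $\Psi$, the score of the joint likelihood $P(x,m)p$ is (7) with $s$ replaced by $s+c_m$, where $c_m=\partial_\Psi\ln P(x,m)$. Its second moment under $\langle\cdot\rangle$ is therefore (10), with the same $\Lambda_1$ and with $\langle(s+c_m)^2\rangle$ in place of $\Lambda_2$. The empty scan adds $P(x,0)\,c_0^2\,\nabla\Psi\nabla\Psi^T$ to the sum over $m$.

## V. Conclusion

When the detection probability is a function of the SNR and the covariance is inversely proportional to it, the likelihood of a cluttered scan depends only on the SNR and the residual lengths. On a symmetric region, conditioning on those lengths makes the residuals independent and centred. The two terms of the IPCRLB information matrix then come from the conditional covariance and the conditional mean of the score. For the box gate, this gives both the IRF and the IGF.

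## Appendix A: Translation into the notation of [1]

*Symmetric region.* Since $w_i=d\,\mathcal N(z_i;h,R)/(mV^{m-1}p)$, the matrix factor [1, (35)] is

$$
R^{-1/2}\Big\langle\sum_{i,j}w_iw_ju_iu_j^T\Big\rangle R^{1/2}=R^{-1/2}MR^{1/2}.
$$

The terms with $i\ne j$ vanish as in (8). The first term of [1, (34)] is therefore $G^TMG$.

For $P_d=P_{FA}^{1/(1+\Psi)}$ we have

$$
d'=-\frac{m\lambda VP_d\ln P_{FA}}{\ell^2(1+\Psi)^2},\qquad
\kappa_i=\frac{Ve^{-\rho_i/2}}{\sqrt{(2\pi)^n|R|}}. \tag{A-1}
$$

With these values, the kernels [1, (37)–(39)] are $a^2/L^2$, $2ab/L^2$ and $b^2/L^2$. Their sum is $s^2$, as in (9).

*Box gate.* Now $V=(2g)^n|R|^{1/2}$. Our $V,d,\ell$ are the gated quantities $V_g,d_g,\ell_g$ of [1], with $P_d^g=P_d$ and $P_{FA}^g=P_{FA}$ as there. With $\beta=V^{-m}L$, changing variables gives

$$
\mathrm E\Big[\frac{\varphi}{L}\Big]=|R|^{m/2}\int_{[-g,g]^{mn}}\frac{V^{-2m}\varphi}{\beta}\,du_1\cdots du_m. \tag{A-2}
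$$

Let $u_1[1]$ be the first coordinate of $u_1$. Since $\mathrm E[u_1[1]^2\mid\rho]=\rho_1/n$, equations (12), (A-1) and (A-2) give

$$
\Lambda_1=\frac{d^2|R|^{(m-2)/2}}{mV^{2m-2}(2\pi)^n}\int_{[-g,g]^{mn}}\frac{u_1[1]^2e^{-\rho_1}}{\beta}\,du_1\cdots du_m.
$$

This is [1, (48)].

For $\Lambda_2$, expand the square and relabel indices, as in [1, Appendix B]. The function $L$ is symmetric in the measurements. Inside $\mathrm E[\,\cdot/L]$, a single average $\bar\alpha$ may therefore be replaced by $\alpha_1$, and a product $\bar\alpha\bar\eta$ by

$$
\{\alpha,\eta\}=\frac{\alpha_1\eta_1+(m-1)\alpha_1\eta_2}{m}.
$$

Here $\alpha$ and $\eta$ each stand for $\kappa$ or $\gamma$, and the second summand is absent when $m=1$. The terms $a^2$, $2ab$ and $b^2$ become

$$
(d')^2\big(\{\kappa,\kappa\}-2\kappa_1+1\big),\qquad
\frac{dd'}{\Psi}\big(\{\kappa,\gamma\}-\gamma_1\big),\qquad
\frac{d^2}{4\Psi^2}\{\gamma,\gamma\}.
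$$

By (A-1), these equal $V^{2m}\Upsilon_1$, $V^{2m}\Upsilon_2$ and $V^{2m}\Upsilon_3$, with $\Upsilon_j$ as in [1, (44)–(46)]. Equation (A-2) then gives

$$
\Lambda_2=|R|^{m/2}\int_{[-g,g]^{mn}}\frac{\Upsilon_1+\Upsilon_2+\Upsilon_3}{\beta}\,du_1\cdots du_m,
$$

which is [1, (43)].

## Appendix B: Necessity of the correction to $\beta$

Fix $m\ge2$, and let $\phi$ be the standard Gaussian density on $\mathbb R^n$. On the box gate, $\kappa_i=(2g)^n\phi(u_i)$. Hence $\mathrm E\kappa_i\le1$ and $\mathrm E[\kappa_1u_1[1]^2]\le1$.

The printed denominator replaces $L$ by $1-d+d\kappa_1$, which is at least $d\kappa_1$. With that denominator, [1, (48)] is at most

$$
\frac dm\,\mathrm E\big[\kappa_1u_1[1]^2\big]\le\frac dm.
$$

The true factor is

$$
\Lambda_1=d\int_{[-g,g]^n}\phi(u)\,u[1]^2\,\mathrm E[w_1\mid u_1=u]\,du.
$$

Write $w_1=d\kappa_1/(d\kappa_1+Y)$, where $Y=m(1-d)+d\sum_{j\ge2}\kappa_j$. The variable $Y$ is independent of $u_1$, and $\mathrm EY\le m$. Jensen's inequality gives

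$$
\frac{d\kappa_1}{d\kappa_1+m}\le\mathrm E[w_1\mid u_1]\le1.
$$

Let $g\to\infty$ with $\lambda V$ fixed, so that $d$ is fixed. Then $\kappa_1\to\infty$ at each fixed $u_1$, and dominated convergence gives $\Lambda_1\to d>d/m$. The printed and true factors therefore differ for all sufficiently large $g$.
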